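# Recovery of a Sparse Signal by $L_p$ Minimization: The Exact Density Limit for $0<p\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

For $0<p\le1$ we find the largest fraction of $\int|f|^p$ that a bandlimited function can place on a set filling at most a proportion $\rho$ of every Nyquist interval. A periodic train of intervals is a worst set. It follows that $L_p$ minimization restores the missing low frequencies of a noiseless signal in $L_2\cap L_p$ whenever its support has density below an explicit number $\rho_p$, and can fail at every larger density. The same limit governs the removal of impulsive noise. As $p$ decreases from $1$ to $0$, $\rho_p$ increases from $1/3$ to $1/2$, the density at which every method fails.

**Key Words and Phrases.** Nyquist Density. Logan's Phenomenon. Nonconvex Recovery. Large Sieve. Rearrangement.

## 1 Introduction

A reflection seismogram says almost nothing about the lowest frequencies of the reflectivity that produced it. Donoho and Stark [7] showed that this loss can be repaired if the reflectivity is sparse in a local sense. When the missing band is $W=[-\pi\Omega,\pi\Omega]$, what matters about the support $T$ is its *maximum density*
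$$\rho(T,\Omega)=\Omega\sup_t|T\cap[t,t+1/\Omega]|.$$
The same quantity governs Logan's phenomenon [12], in which $L_1$ approximation recovers a bandlimited signal exactly from impulsive noise. In both problems one must separate a sparse function from a bandlimited one.

No method can do this at density $1/2$. The line splits into two sets $T$ and $T^c$ of that density, and for bandlimited $f$ the spectra of $f1_T$ and $-f1_{T^c}$ agree outside $W$. Donoho and Stark proved that $L_1$ minimization succeeds for $\rho<1/(2+\pi)$, and suggested that this might be raised toward $1/2$. Donoho and Logan [6] reached $1/\pi$, the best published value known to us.

Later work treats longer windows and several variables [10], and exponents $1\le p<\infty$ in model spaces [4]. Kovrijkine's inequality [11] applies at every density below $1$, but does not locate the density at which concentration crosses $1/2$. For sets of given total measure, the $L_2$ problem was recently solved in [1].

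We ask what happens to the density limit when the exponent is lowered. Exponents $p<1$ are familiar in finite-dimensional sparse recovery [8], but the convolution estimates of [6, 7] rely on Minkowski's inequality and do not reach them.

Let $B_p(\pi\Omega)$ be the entire functions of exponential type at most $\pi\Omega$ that lie in $L_p(\mathbf R)$. Put
$$m_p=\int_0^1|\cos\pi t|^p\,dt,\qquad \kappa_p(\rho)=\frac1{m_p}\int_{-\rho/2}^{\rho/2}\cos^p\pi t\,dt. \tag{1}$$
Our main result, in section 3, is that for $0<p\le1$ and every measurable $T$,
$$\int_T|f|^p\le\kappa_p\big(\rho(T,\Omega)\big)\int|f|^p,\qquad f\in B_p(\pi\Omega). \tag{2}$$
This is sharp at every density. The density limit for $L_p$ minimization is therefore the solution $\rho_p$ of $\kappa_p(\rho_p)=1/2$:
$$\rho_1=\tfrac13,\qquad \rho_{1/2}=0.394\ldots,\qquad \rho_p\uparrow\tfrac12\ \text{ as } p\downarrow0 .$$

In section 2 we compute the concentration exactly, in the same range of $p$, for every set of period $1/\Omega$. Section 4 gives a bound in discrete time, and section 5 describes what is not settled here.

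The proof has two parts. First, $|f|^p$ satisfies a *linear* integro-differential inequality. We obtain it by integrating a logarithmic inequality, a device used by Arestov [2] for Bernstein's inequality with $p<1$. Second, the operator that appears respects a window-by-window form of majorization. This lets us compare an arbitrary set with a periodic one, in the spirit of the symmetrization arguments of [3, 14].

## 2 Concentration in $L_p$ Norm: Periodic Sets

Throughout, $0<p\le1$ and functions may be complex valued. Define
$$\mu_p(T,\Omega)=\sup_{0\ne f\in B_p(\pi\Omega)}\frac{\int_T|f|^p}{\int|f|^p}.$$

We first recall the standard link with recovery. Let $n\in L_p$ and $f\in B_p(\pi\Omega)$. Use $|n-f|^p\ge|n|^p-|f|^p$ on $T$ and $|n-f|^p\ge|f|^p-|n|^p$ on $T^c$. This gives
$$\int|n-f|^p\le\int|n|^p\quad\Longrightarrow\quad(1-2\mu_p)\int|f|^p\le2\int_{T^c}|n|^p. \tag{3}$$
So if $\mu_p<1/2$, subtracting a nonzero bandlimited function from a signal supported in $T$ strictly increases its $L_p$ size. If $\mu_p>1/2$, choose $f$ with more than half of $\int|f|^p$ on $T$. Subtracting $f$ from $n=f1_T$ then strictly decreases it.

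By rescaling, we take $\Omega=1$ in all proofs. We use the classical facts [5, Chapter 6] that $f\in B_p(\pi)$ is bounded on $\mathbf R$ and satisfies
$$|f(t+iy)|\le e^{\pi|y|}\|f\|_\infty,\qquad\int|f(t+iy)|^p\,dt\le e^{p\pi|y|}\int|f|^p. \tag{4}$$
Write $g(t)=|\sin\pi t|^p$, and let $\circledast$ denote convolution on $\mathbf R/\mathbf Z$.

**Theorem 1.** *Let $0<p\le1$, and let $T$ be measurable with period $1/\Omega$. Then*
$$\mu_p(T,\Omega)=\frac{\Omega}{m_p}\max_\theta\int_{T\cap[0,1/\Omega]}|\sin\pi\Omega(t-\theta)|^p\,dt. \tag{5}$$

**Proof.** For the lower bound, translate so that the maximum occurs at $\theta=0$. If $p<1$, choose an integer $d>1/p$ and put $Q(x)=x(x-1)\cdots(x-d+1)$. Then $|Q|^{-p}$ is integrable, and $f_L(t)=\sin\pi t/Q(t/L)$ lies in $B_p(\pi)$ for each positive integer $L$. For bounded $h$ of period 1, Fejér's lemma gives
$$\frac1L\int h(t)|Q(t/L)|^{-p}\,dt\to\int_0^1h\cdot\int|Q|^{-p}.$$
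Taking $h=g1_T$ and $h=g$ shows that the concentration of $f_L$ tends to the right side of (5).

If $p=1$, use $f_L(t)=L\sin\pi t/(t(t-L))$. For the same two choices of $h$,
$$\int \frac{L\,h(t)}{|t(t-L)|}\,dt=4\log L\int_0^1h+O(1),$$
and the conclusion is the same.

For the upper bound, suppose first that $p<1$. Put
$$K(s)=\frac1{s^2|\sin\pi s|^p},\qquad Du(t)=\int_0^\infty\Big(u(t+s)+u(t-s)-2u(t)|\cos\pi s|^p\Big)K(s)\,ds. \tag{6}$$
Because $p<1$, the integral converges absolutely if $u$ is bounded and is $C^2$ near $t$. Let $\mathcal U$ be the class of smooth $u\ge0$, with derivatives of all orders $\ge0$ in $L_1\cap L_\infty$, such that $Du\ge0$.

Let $u\in\mathcal U$. By Lemma 3 below, the periodization of $u$ has the same Fourier coefficients as $g\circledast\sigma$, where $\sigma\ge0$ is the periodization of $c_p^{-1}Du$. So these two functions are equal.

By Lemma 2 below, $|f|^p$ is an $L_1$ limit of such $u$. The corresponding $\sigma$ have bounded masses $m_p^{-1}\int u$. Passing to a weak limit, we obtain a positive measure $\sigma$ on $\mathbf R/\mathbf Z$ with
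$$\sum_{n\in\mathbf Z}|f(t+n)|^p=\int g(t-\theta)\,d\sigma(\theta)\quad\text{a.e.},\qquad\int d\sigma=\frac1{m_p}\int|f|^p. \tag{7}$$
Integrating over $T\cap[0,1]$ gives the upper bound.

For $f\in B_1(\pi)$, put
$$f_\epsilon(t)=f((1-\epsilon)t)\Big(\frac{\sin(\pi\epsilon t/2)}{\pi\epsilon t/2}\Big)^2. \tag{8}$$
This lies in $B_p(\pi)$ for all $p>1/2$. Apply the bound to $f_\epsilon$, let $p\uparrow1$, and then let $\epsilon\to0$. ∎

Here are the two lemmas.

**Lemma 2.** *Let $0<p<1$ and $f\in B_p(\pi)$. Then $D(|f|^p)(t)\ge0$ wherever $f(t)\ne0$. Moreover, $|f|^p$ is an $L_1$ limit of members of $\mathcal U$.*

**Proof.** We may assume $t=0$ and $f(0)=1$. For nonreal $\zeta$ put
$$H_\zeta(s)=\frac{(f(s)-\zeta\sin\pi s)(f(-s)-\zeta\sin\pi s)}{(\cos\pi s-\zeta\sin\pi s)^2}.$$
Then $H_\zeta(s)=1+O(s^2)$ at the origin.

Suppose $\operatorname{Im}\zeta>0$. We have
$$2e^{i\pi s}(\cos\pi s-\zeta\sin\pi s)=(1-i\zeta)+(1+i\zeta)e^{2\pi is}.$$
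Since $|1-i\zeta|>|1+i\zeta|$, this is bounded away from zero for $\operatorname{Im}s\ge0$. By (4), $H_\zeta$ is bounded and analytic there. Hence $\log|H_\zeta(s)|/s^2$ is integrable on $\mathbf R$, and
$$\log|H_\zeta(iy)|\le\frac y\pi\int\frac{\log|H_\zeta(s)|}{s^2+y^2}\,ds,\qquad y>0.$$
Divide by $y$ and let $y\to0$ to get
$$\int\log|H_\zeta(s)|\,\frac{ds}{s^2}\ge0. \tag{9}$$
As $H_\zeta(s)=H_{-\zeta}(-s)$, (9) also holds for $\operatorname{Im}\zeta<0$.

We integrate (9) against $|\zeta|^{p-2}dA(\zeta)$, where $dA$ is area. For complex $a$, Jensen's formula gives
$$\int_{\mathbf C}\log\Big|1-\frac a\xi\Big|\,|\xi|^{p-2}dA(\xi)=2\pi\int_0^{|a|}\log\frac{|a|}r\;r^{p-1}dr=\frac{2\pi}{p^2}|a|^p. \tag{10}$$
Since $0<p<1$, the integral of the absolute value is also a finite multiple of $|a|^p$. Substituting $\xi=\zeta\sin\pi s$, we find for noninteger $s$ that
$$\int_{\mathbf C}\log|H_\zeta(s)|\,|\zeta|^{p-2}dA(\zeta)=\frac{2\pi}{p^2}\,\frac{|f(s)|^p+|f(-s)|^p-2|\cos\pi s|^p}{|\sin\pi s|^p}.$$
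The first assertion follows if the integrals in $s$ and $\zeta$ can be interchanged.

For this it is enough that the positive part of the integrand be integrable. Away from $s=0$, this follows from the absolute convergence of (10) and the integrability of $K$. Near $s=0$, write $a_\pm=f(\pm s)$ and $b=\cos\pi s$. Then
$$H_\zeta(s)=1+\frac{a_++a_--2b}{b-\xi}+\frac{(a_+-b)(a_--b)}{(b-\xi)^2},$$
and both numerators are $O(s^2)$. Thus
$$\log^+|H_\zeta(s)|\le\frac{Cs^2}{|b-\xi|}+\log\Big(1+\frac{Cs^2}{|b-\xi|^2}\Big).$$
Since $b$ is near 1, the integral of this against $|\xi|^{p-2}dA(\xi)$ is $O(s^2\log(1/|s|))$. That is integrable against $K(s)\,ds$ near 0, as required.

For the second assertion, assume $f\not\equiv0$. For all but countably many $y$, the function $f(\cdot+iy)$ has no real zero. Then $u_y=|f(\cdot+iy)|^p$ is smooth, bounded and integrable, and $Du_y\ge0$ everywhere. Its convolution with a nonnegative $C_c^\infty$ mollifier lies in $\mathcal U$. Finally, $u_y\to|f|^p$ in $L_1$ as $y\to0$, by (4), Fatou's lemma and Scheffé's lemma. ∎

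**Lemma 3.** *Let $0<p<1$, and let $\hat g_k$ be the Fourier coefficients of $g$. For each integer $k$,*
$$De^{2\pi ikt}=\frac{c_p}{\hat g_k}\,e^{2\pi ikt},\qquad c_p=\frac{2\pi\tan(\pi p/2)}{1+p}>0.$$
*Hence $D(g\circledast\psi)=c_p\psi$ for smooth $\psi$ of period 1.*

**Proof.** Since $\sum_nK(s+n)=\pi^2|\sin\pi s|^{-2-p}$, the eigenvalue is $\pi^2I_k(-2-p)$, where
$$I_k(q)=\int_0^1\big(\cos2\pi ks-|\cos\pi s|^p\big)\sin^q\pi s\,ds.$$
This function is analytic for $\operatorname{Re}q>-3$. For $q>-1$ it is a difference of two beta integrals,
$$I_k(q)=a_k(q)-\frac{\Gamma(\frac{p+1}2)\Gamma(\frac{q+1}2)}{\pi\Gamma(1+\frac{p+q}2)},\qquad a_k(q)=\frac{(-1)^k\Gamma(q+1)}{2^q\,\Gamma(1+\frac q2+k)\Gamma(1+\frac q2-k)},$$
and $\hat g_k=a_k(p)$. Continue analytically to $q=-2-p$, where the second term vanishes. The reflection formula for $\Gamma$ then gives
$$\pi^2a_k(-2-p)\,a_k(p)=\frac{4\pi\sin^2(\pi p/2)}{(1+p)\sin\pi p}=c_p.\qquad∎$$

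The closest earlier result to (7) is Heinävaara's theorem [9]. It says that for Hermitian matrices $A,B$, the function $\operatorname{tr}|xA+yB|^p$ is a positive mixture of functions $|ax+by|^p$. Its proof also passes through integrals of logarithms. Long [13] has used it to compare samples on shifted lattices when $1<p<\infty$. For aperiodic sets we shall need the pointwise inequality of Lemma 2, before periodization.

## 3 Concentration in $L_p$ Norm: Arbitrary Sets

Let $C_\rho=[-\rho/2,\rho/2]+\mathbf Z$. We need three definitions.

- A *profile* is a bounded, nonnegative, even function of period 1 that is nonincreasing on $[0,1/2]$.
- A *bump* is a nonnegative even function that is nonincreasing on $(0,\infty)$ and vanishes outside $[-1/2,1/2]$.
- For a measurable $v\ge0$ on $\mathbf R$ and a profile $\gamma$, write $v\prec\gamma$ if
$$\int_Sv\le\int_{-|S|/2}^{|S|/2}\gamma\qquad\text{for every measurable $S$ of diameter at most 1.}$$

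Up to a null set, a profile is a positive mixture of the functions $1_{C_m}$. It follows that the circular convolution of two profiles is a profile.

Relations $v\prec\gamma$ can be added, and they survive translation of $v$. Such a relation implies $v\le\gamma(0)$ almost everywhere. It also implies
$$(v-\kappa)_+\prec(\gamma-\kappa)_+\qquad\text{for every constant }\kappa, \tag{11}$$
as one sees by applying the definition to $S\cap\{v>\kappa\}$.

We shall use the following theorem of Baernstein and Taylor [3].

**Rearrangement Inequality on the Circle.** *Let $A,B\subset\mathbf R/\mathbf Z$ be measurable, and let $A^*,B^*$ be the arcs centered at 0 with the same measures. For every profile $b$,*
$$\int_Bb\circledast1_A\le\int_{B^*}b\circledast1_{A^*}. \tag{12}$$

**Theorem 4.** *Let $0<p\le1$ and $0\le\rho\le1$. Let $w$ be measurable, with $0\le w\le1$ and $\Omega\int_t^{t+1/\Omega}w\le\rho$ for all $t$. Then*
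$$\int w|f|^p\le\kappa_p(\rho)\int|f|^p,\qquad f\in B_p(\pi\Omega).$$
*In particular $\mu_p(T,\Omega)\le\kappa_p(\rho(T,\Omega))$ for every measurable $T$, with equality for $T=C_\rho/\Omega$.*

**Proof.** The assertion of equality follows from Theorem 1. For the inequality, the approximation (8) lets us assume $p<1$. We may also assume $0<\rho<1$. By Lemma 2, it suffices to prove $\int wu\le\kappa_p(\rho)\int u$ for $u\in\mathcal U$.

The plan is to find a bounded $v\ge0$ that nearly satisfies $Dv\le\kappa_p(\rho)-w$, and to integrate it against $Du\ge0$.

*The periodic solution.* Fix $\rho'\in(\rho,1)$ and a smooth profile $\psi$ with $1_{C_\rho}\le\psi\le1_{C_{\rho'}}$. Put
$$\gamma=c_p^{-1}\big(m_p\kappa_p(\rho')-g\circledast\psi\big).$$
Since $1-g$ is a profile, $\gamma$ is even and nonincreasing on $[0,1/2]$. Also
$$(g\circledast\psi)(1/2)=\int_0^1|\cos\pi t|^p\psi(t)\,dt\le m_p\kappa_p(\rho'),$$
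so $\gamma\ge0$. Thus $\gamma$ is a smooth profile. By Lemma 3, $D\gamma=\kappa_p(\rho')-\psi$.

*Truncating the operator.* Let $\chi=1_{[-1/2,1/2]}$. Lemma 5 below provides a decomposition
$$K=\sum_{n\in\mathbf Z}b_n(\cdot-n)+\chi*\lambda, \tag{13}$$
where the $b_n=b_{-n}$ are bumps and $\lambda\ge0$ is even and integrable. Let $K_N$ be the even, integrable kernel obtained by replacing $b_0$ with $\min(b_0,N)$. Define
$$D_Nu=K_N*u-A_Nu,\qquad A_N=\int K_N-\int(1-|\cos\pi s|^p)K(s)\,ds.$$
Since $K$ is not integrable at 0, $A_N>0$ for large $N$. Moreover,
$$(D-D_N)u(t)=\int_0^{1/2}\big(u(t+s)+u(t-s)-2u(t)\big)(b_0(s)-N)_+\,ds.$$
Hence, in either the $L_1$ or the $L_\infty$ norm,
$$\|(D-D_N)u\|\le\epsilon_N\|u''\|,\qquad\epsilon_N=\int_0^{1/2}s^2(b_0-N)_+\,ds\to0. \tag{14}$$
With $\beta_N=\kappa_p(\rho')+\epsilon_N\|\gamma''\|_\infty$, we obtain
$$K_N*\gamma+1_{C_\rho}-\beta_N\le A_N\gamma. \tag{15}$$

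*Comparison.* We claim that $K_N*\gamma$ is a profile and that
$$v\prec\gamma\quad\Longrightarrow\quad K_N*v\prec K_N*\gamma. \tag{16}$$
For each bump in $K_N$ this follows from Lemma 6 below, since translation by an integer does not change $\gamma$. For the remaining term, $\chi*v\le\int_0^1\gamma$ everywhere, so $\chi*\lambda*v$ is at most the constant $\chi*\lambda*\gamma$. Adding these relations proves (16).

Now define
$$v_0=0,\qquad v_{j+1}=A_N^{-1}\big(K_N*v_j+w-\beta_N\big)_+.$$
The hypothesis on $w$ gives $w\prec1_{C_\rho}$. If $v_j\prec\gamma$, then (16), (11) and (15) give
$$v_{j+1}\prec A_N^{-1}\big(K_N*\gamma+1_{C_\rho}-\beta_N\big)_+\le\gamma.$$
So $v_j\prec\gamma$ for all $j$. The recursion preserves pointwise order and $v_1\ge v_0$. Therefore $v_j$ increases almost everywhere to a function $v$ with
$$0\le v\le\gamma(0),\qquad w-\beta_N\le A_Nv-K_N*v.$$

Integrate the last inequality against $u\in\mathcal U$. Since $K_N$ is even and $Du\ge0$, (14) gives
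$$\int(w-\beta_N)u\le-\int v\,D_Nu\le\int v\,(D-D_N)u\le\gamma(0)\,\epsilon_N\|u''\|_1.$$
Let $N\to\infty$, and then let $\rho'\downarrow\rho$. ∎

Two lemmas remain.

**Lemma 5.** *For $0<p<1$, the kernel $K$ has a decomposition (13).*

**Proof.** Let $n\ge1$ and $0<x\le1/2$. The difference
$$K(n-x)-K(n+x)=\frac{4nx}{(n^2-x^2)^2\sin^p\pi x} \tag{17}$$
is increasing in $x$ and tends to 0 as $x\to0$. So $K'(n+x)+K'(n-x)\le0$. Direct differentiation also gives $K'(n+x)\le0$ and
$$\big(K'(n-x)\big)_+\le\frac{p\pi\cot\pi x}{(n-x)^2\sin^p\pi x}. \tag{18}$$

Define the bump $b_n=b_{-n}$ by
$$b_n(x)=\int_x^{1/2}\big(K'(n-y)\big)_+\,dy,$$
and put $R=K-\sum_{n\ne0}b_n(\cdot-n)$. Then
$$R'(n-x)=K'(n-x)-\big(K'(n-x)\big)_+\le0,$$
$$R'(n+x)=K'(n+x)+\big(K'(n-x)\big)_+\le0.$$
Also $R(n-x)-R(n+x)$ equals (17), so the one-sided limits of $R$ at $n$ are finite and equal. Thus $R$ extends to a nonincreasing, locally absolutely continuous function on $[1/2,\infty)$, with $R(j+\frac12)=(j+\frac12)^{-2}$ for $j\ge0$.

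Put
$$\lambda(t)=-\sum_{j\ge0}R'(|t|+\tfrac12+j)\ge0.$$
Then $\int\lambda=2\sum_{j\ge0}R(j+\frac12)<\infty$. Telescoping gives $(\chi*\lambda)(s)=R(s)$ for $|s|\ge1/2$. Hence $b_0=R-\chi*\lambda$ is even, is continuous away from 0, and vanishes for $|s|\ge1/2$. With this choice (13) holds.

To see that $b_0$ is a bump, periodize (13). For $0<x<1/2$,
$$\frac{\pi^2}{\sin^{2+p}\pi x}=b_0(x)+2\sum_{n\ge1}b_n(x)+\int\lambda.$$
Differentiate, and use (18) together with $\sum_{n\ge1}(n-x)^{-2}\le\pi^2/\sin^2\pi x$. The result is
$$-b_0'(x)\ge\big((2+p)-2p\big)\frac{\pi^3\cot\pi x}{\sin^{2+p}\pi x}\ge0.$$
So $b_0$ decreases to $b_0(1/2)=0$. ∎

**Lemma 6.** *If $b$ is an integrable bump and $v\prec\gamma$, then $b*\gamma$ is a profile and $b*v\prec b*\gamma$.*

**Proof.** By superposition, take $b=1_{[-a,a]}$ with $0<a\le1/2$. Then $b*\gamma$ is a circular convolution of profiles, and so is a profile.

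Let $S$ have diameter at most 1. After translating $S$ and $v$, assume $S\subset[0,1]$. Put $\phi=b*1_S$, so that $\int_Sb*v=\int\phi v$. The function $\phi$ is supported in $[-a,1+a]$ and is nondecreasing on $[-a,a]$. On $J=[-a,1-a)$ its periodization is $\tilde\phi(t)=\phi(t)+\phi(t+1)$.

For $y>0$ define
$$S_y=\{t\in J:\ y<\phi(t)\}\ \cup\ \{t+1:\ t\in J,\ \phi(t)\le y<\tilde\phi(t)\}.$$
Then
$$\phi=\int_0^\infty1_{S_y}\,dy,\qquad|S_y|=\ell(y),\quad\text{where }\ell(y)=|\{t\in J:\tilde\phi(t)>y\}|.$$

Each $S_y$ has diameter at most 1. Indeed, let $t_1$ belong to its first part and $t_2+1$ to its second. Then $t_2<a$ and $\phi(t_2)\le y<\phi(t_1)$. Monotonicity of $\phi$ on $[-a,a]$ forces $t_2<t_1$, so $0<t_2+1-t_1<1$.

The hypothesis $v\prec\gamma$ now gives
$$\int_Sb*v\le\int_0^\infty\int_{-\ell(y)/2}^{\ell(y)/2}\gamma(t)\,dt\,dy.$$
We must bound the right side by $\int_{-|S|/2}^{|S|/2}b*\gamma$. Both expressions are linear in $\gamma$, so we may take $\gamma=1_{C_m}$. The right side is then
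$$\int_0^\infty\min(\ell(y),m)\,dy=\max_{B\subset J,\ |B|=m}\int_B\tilde\phi.$$
Since $\tilde\phi=b\circledast1_S$, the required bound is (12). ∎

Theorem 4 contains a bound for measures. Its case $p=1$ is due to Donoho and Logan [6].

**A Sharp Sieve Inequality for $B_p$.** *Let $0<p\le1$, let $\nu$ be a positive Borel measure, and let $f\in B_p(\pi\Omega)$. Then*
$$\int|f|^p\,d\nu\le\frac\Omega{m_p}\Big(\sup_t\nu[t,t+1/\Omega)\Big)\int|f|^p, \tag{19}$$
*and the constant cannot be reduced.*

To prove this, take $\Omega=1$ and call the supremum $A$, assumed finite and positive. For $0<\epsilon<1$, Theorem 4 applies to $w(t)=\nu[t,t+\epsilon)/A$ with $\rho=\epsilon$. Divide by $\epsilon$, and use Fatou's lemma and $\kappa_p(\epsilon)/\epsilon\to1/m_p$. The measures $1_{C_\epsilon}dt$ show that the constant is best possible.

Combining Theorem 4 with (3) and the remarks after it, we obtain the recovery result.

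**Corollary 7.** *Let $0<p\le1$, let $\kappa_p(\rho_p)=1/2$, and suppose $\rho=\rho(T,\Omega)<\rho_p$.*

*(a) Let $x\in L_2\cap L_p$ vanish off $T$. Among the functions in $L_2$ whose Fourier transform agrees with that of $x$ outside $W$, the unique minimizer of $\int|\cdot|^p$ is $x$.*

*(b) Let $r=s+n$, with $s\in B_p(\pi\Omega)$ and $n\in L_p$. Every $\tilde s\in B_p(\pi\Omega)$ with $\int|r-\tilde s|^p\le\int|r-s|^p$ satisfies*
$$\int|\tilde s-s|^p\le\frac2{1-2\kappa_p(\rho)}\int_{T^c}|n|^p.$$
*In particular, if $n$ vanishes off $T$, then $s$ is the unique best $L_p$ approximation to $r$ from $B_p(\pi\Omega)$.*

*For every $\rho\in(\rho_p,1]$, exact recovery fails in both problems for some $x$, respectively $n$, supported in $C_\rho/\Omega$.*

Neither procedure needs to know $T$. Since $\kappa_1(\rho)=\sin(\pi\rho/2)$, we have $\rho_1=1/3$. For $0<\rho<1$, logarithmic differentiation of (1) shows that $\kappa_p(\rho)$ increases with $p$. Also $\kappa_p(\rho)\to\rho$ as $p\to0$. Hence $\rho_p\uparrow1/2$ as $p\downarrow0$. Expanding (1) at $p=0$ gives the rate:
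$$\rho_p=\frac12-p\int_{-1/4}^{1/4}\log(2\cos\pi t)\,dt+O(p^2)=\frac12-\frac G\pi\,p+O(p^2),$$
where $G$ is Catalan's constant.

## 4 Discrete Time

The results above also give a bound for signals sampled at an integer multiple of the Nyquist rate.

**Theorem 8.** *Let $0<p<1$ and let $M\ge2$ be an integer. Suppose the Fourier transform of $(x_j)\in l_p(\mathbf Z)$ vanishes for $\pi/M<|\omega|\le\pi$. If $T\subset\mathbf Z$ contains at most $q$ of any $M$ consecutive integers, then*
$$\sum_{j\in T}|x_j|^p\le\frac q{\Sigma}\sum_{j\in\mathbf Z}|x_j|^p,\qquad\Sigma=\sum_{j=1}^{M-1}\sin^p\frac{\pi j}M.$$

**Proof.** Choose a Schwartz function $\varphi$ whose transform is supported in $(-\pi,\pi)$ and equals 1 on $[-\pi/M,\pi/M]$. Then $f(t)=\sum_jx_j\varphi(Mt-j)$ lies in $B_p(\pi)$, and $f(j/M)=x_j$. By (19),
$$\sum_{j\in T}|x_j|^p\le\frac q{m_p}\int|f|^p.$$

Inequality (19) also shows that $\sum_n\max_{[n,n+1]}|f|^p<\infty$. Both sides of (7) are therefore continuous, and (7) holds everywhere. Thus
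$$\sum_{j\in\mathbf Z}|x_j|^p=\int\sum_{j=0}^{M-1}g(j/M-\theta)\,d\sigma(\theta).$$
The integrand has period $1/M$ and is concave on $[0,1/M]$. Its minimum is its value $\Sigma$ at $\theta=0$. So $\sum_j|x_j|^p\ge\Sigma\,m_p^{-1}\int|f|^p$, and the theorem follows. ∎

As in (3), $l_p$ minimization succeeds if $2q<\Sigma$. Since $\Sigma\to M-1$ as $p\to0$, every $q$ with $2q<M-1$ is covered by a small enough $p$. When $2q\ge M$, the integers split into two admissible sets, and no method can succeed.

## 5 Improvements

### 5.1 Other Exponents and Windows

The constants in Theorems 1 and 4 cannot be improved, but their scope might be. We make no claim for $p>1$, where $K$ is no longer integrable near the nonzero integers. Formula (5) itself fails at $p=2$: by [7, Theorem 1], the energy fraction on a set of period $1/\Omega$ is exactly its density.

We have also measured density only on windows of length $1/\Omega$. Lemma 5 depends on the singularities of $K$ lying a whole number of windows apart.

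### 5.2 Computation

For $p<1$ the minimization problems in Corollary 7 are not convex. We have identified their global minimizers, but have given no algorithm for finding them. The borderline density $\rho=\rho_p$ and the best constant in Theorem 8 are also not determined here.
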